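# Noise and Representation Have Additive Costs in Multiclass PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass PAC learning with possibly infinitely many labels when the learner must output a member of a prescribed hypothesis class, as in proper learning. Hanneke, Meng and Shaeiri (2025) reduced learning under Massart and Tsybakov noise to the realizable case while preserving this representation. Their reduction *multiplies* the realizable sample complexity by the cost of the noise. We show that the two costs *add*.

Suppose that a Bayes classifier belongs to the concept class. Then, for every concept class and every hypothesis class, the sample complexity is the realizable sample complexity plus a noise term. This term depends on the two classes only through the Natarajan dimension $d$ of the concept class. Without a margin condition it is $\Theta((d+\log(1/\delta))/\epsilon^2)$, and our bounds match up to universal constant factors in the sample size and the accuracy. Under Massart and Tsybakov noise they match up to a further polylogarithmic factor on $d$. One algorithm attains all of these bounds without knowing the noise parameters. We also show that the additive law fails in the agnostic setting.

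## 1. Introduction

Learning from noisy labels can often be reduced to learning from clean ones. For multiclass classification with an unbounded label space, the standard reduction is that of David et al. (2016). It finds a largest realizable part of the sample and compresses it by boosting. The output is a vote, so it loses any structure that the outputs of the realizable learner had. Empirical risk minimization (ERM) is no substitute, since with infinitely many labels it can fail on learnable classes (Daniely et al., 2011).

Hanneke, Meng and Shaeiri (2025), building on Hopkins et al. (2022), gave a *representation preserving* reduction. It runs the realizable learner on every subset of one sample and selects among the results on another. They analyzed it in the agnostic setting and under Massart and Tsybakov noise. Each of their bounds is a product: the realizable sample complexity times $1/\epsilon^2$, $1/(\Delta\epsilon)$ or $a/\epsilon^{2-\alpha}$, respectively. Much smaller bounds are known when the output is unrestricted. This raises a basic question: what does it really cost to keep the representation when the labels are noisy?

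We answer this question for both noise models, and for the larger model that only requires a Bayes classifier to lie in the concept class. **The representation is paid for once, at its realizable price.** The noise adds a term that does not depend on the hypothesis class at all.

The reduction is also simple. Its core is to discard as few examples as possible so that the rest are realizable, and then to run the realizable learner on a resample of the rest. This needs one call to ERM and at most $4/3$ calls to the realizable learner in expectation. It attains our bound with one extra logarithm on the realizable term, and a preliminary filter removes that logarithm.

### 1.1. Overview of the Main Result and Technique

Fix a concept class $\mathcal C$ of Natarajan dimension $d$ and a hypothesis class $\mathcal H$. Let $m(\epsilon)$ be the realizable sample complexity of learning $\mathcal C$ with outputs in $\mathcal H$, error $\epsilon$ and success probability $3/4$. We consider three noise models, defined in Section 5. In each of them a Bayes classifier belongs to $\mathcal C$.

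| Noise model | $B$ | Range of parameters |
|---|---|---|
| No margin condition | $1/\epsilon$ | |
| Massart, margin $\Delta$ | $1/\Delta$ | $8\epsilon\le\Delta\le 1/2$ |
| Tsybakov, $(a,\alpha)$ | $a\epsilon^{\alpha-1}$ | $a\ge2,\ a(8\epsilon)^\alpha\le1$ |

**Theorem 1.1** (Noise $\to$ Realizable). *There is a universal constant $C$ with the following property. Let $2\le d<\infty$, $0<\epsilon\le1/16$ and $0<\delta\le1/8$. In each model above, the sample complexity $\mathcal M(\epsilon,\delta)$ of learning $\mathcal C$ with outputs in $\mathcal H$ satisfies*

$$
\frac1C\Big(m(\epsilon)+\frac B\epsilon\big(d+\ln\tfrac1\delta\big)\Big)\ \le\ \mathcal M(\epsilon,\delta)\ \le\ C\Big(m(\epsilon/C)+\frac B\epsilon\big(d\ln^4\tfrac{e}{B\epsilon}+\ln\tfrac1\delta\big)\Big).
$$

In the first model $B\epsilon=1$, so the logarithmic factor disappears. For example, if $m(\epsilon)=O(k/\epsilon)$, the Massart bound of Hanneke, Meng and Shaeiri has order $k/(\Delta\epsilon^2)$. Ours has order $k/\epsilon+\widetilde O(d/(\Delta\epsilon))$, and $d$ can be arbitrarily smaller than $k$.

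The difficulty is that a largest realizable subsample $G$ depends on all the data. A learner trained on $G$ could therefore overfit. We show that this does not happen, in three steps.

1. Labels of very small conditional probability can be neglected. After they are removed, $G$ is almost contained in the set of examples on which some simple predictor $g$ is right. The complexity of $g$ is governed by $d$ alone.
2. No predictor beats the Bayes classifier, and $G$ is already about as large as the set on which the Bayes classifier is right. Hence $g$ is right on almost nothing outside $G$.
3. Resampling from $G$ is therefore statistically close to resampling from the examples on which $g$ is right. The latter reveals little about the remaining data.

The second step is where the Bayes assumption enters, and Section 6 shows that the assumption is needed.

### 1.2. Organization

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 proves the general reduction, and Section 5 applies it to the noise models. Section 6 gives the lower bounds. Section 7 concludes.

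## 2. Related Work

**Multiclass Classification.** Learnability with unrestricted outputs is characterized by the DS dimension $d_{\rm DS}$ (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022). Pabbaraju (2026) proved that $O(d_{\rm DS}/\epsilon)$ realizable examples suffice at constant confidence. Cohen et al. (2025) discovered that the agnostic $1/\epsilon^2$ term is governed by the Natarajan dimension. Li et al. (2026) obtained first-order and Massart rates of the same two-term form, up to logarithmic factors. These are the closest results to ours, but they do not constrain the output. Proper multiclass learning is known to behave very differently (Daniely & Shalev-Shwartz, 2014; Asilis et al., 2025).

**Proper Compression.** Hanneke, Meng and Shaeiri suggested proper sample compression as a route to better rates. Chernikov (2026) constructed proper schemes for all binary VC classes, and Hanneke & Shaeiri (2026) showed that their size must sometimes be exponential in the VC dimension. These schemes require finite VC dimension. The classes considered here need not satisfy uniform convergence.

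**Techniques.** The cleaning step is from David et al. (2016). Menus and their connection to the Natarajan dimension are from Brukhim et al. (2022). Our filter adapts the multiplicative weights construction of Cohen et al. (2025), with a very large step size. We also use minimax boosting as in Moran & Yehudayoff (2016), a PAC-Bayesian change of measure (McAllester, 1999), and chaining. The main new ingredients are Lemmas 4.4 and 4.5.

## 3. Preliminaries

### 3.1. Notations

The instance space is $\mathcal X$, and the label space $\mathcal Y$ is countable. A predictor is a map $\mathcal X\to\mathcal Y$, and $\mathcal C,\mathcal H$ are nonempty sets of predictors. Learners may be randomized. We make the usual measurability assumptions.

For an example $z=(x,y)$, put $\chi_h(z)=\mathbf 1[h(x)=y]$. We write $P\xi$ for the mean of $\xi$ under the data distribution $\mathcal D$, and $P_n\xi$ for its mean on an i.i.d. sample $S=(z_1,\dots,z_n)$. The risk of $h$ is $L(h)=1-P\chi_h$. The symbol $\lesssim$ hides a universal constant.

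### 3.2. Definitions

A set of examples or a distribution is *realizable* if some $c\in\mathcal C$ makes no error on it.

**Definition 3.1** (Realizable Learner). An $(m,\epsilon)$-*learner* receives $m$ i.i.d. examples from any realizable distribution and outputs a member of $\mathcal H$. With probability at least $3/4$, the output has risk at most $\epsilon$. We extend the learner arbitrarily to nonrealizable inputs. The least possible $m$ is $m(\epsilon)$.

A set of points is *Natarajan shattered* if each point has a pair of distinct labels such that $\mathcal C$ realizes every choice from these pairs. The largest size of such a set is $d$. A *menu of size $K$* assigns to each $x$ a set $\nu(x)$ of at most $K$ labels. An example is *on the menu* if $y\in\nu(x)$.

Let $\eta_y(x)=\Pr(Y=y\mid X=x)$, and let $f^*(x)$ maximize $\eta_y(x)$. Define

$$
\mathcal E(h)=L(h)-L(f^*),\qquad \rho(h)=P|\chi_h-\chi_{f^*}|,\qquad \tau=\inf_{c\in\mathcal C}\mathcal E(c).
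$$

Thus $\mathcal E(h)\ge0$ for every predictor, and $\tau$ is the approximation error of $\mathcal C$.

**Definition 3.2** (Noise Level). Let $1\le B\le1/\epsilon$. The distribution has *noise level $B$ at accuracy $\epsilon$* if every predictor $h$ satisfies $\rho(h)\le B(\mathcal E(h)+\epsilon)$.

Every distribution has noise level $1/\epsilon$.

## 4. Reduction

### 4.1. General Reduction

---

**Algorithm 1** Noise to Realizable Reduction

**Input:** $\mathcal C$, an $(m,\epsilon)$-learner $\mathbf A$, and independent samples $U,V,S$ of size $n$ each.

1. **Filter.** Build a menu from $U,V$ by Lemma 4.6. Discard the examples of $S$ that are not on it.
2. **Clean.** Let $G\subseteq[n]$ index a largest realizable subset of the remaining examples of $S$.
3. **Resample.** Run $\mathbf A$ on $m$ independent draws. A draw equals $z_i$ with probability $1/(2n)$ for each $i\in G$, and otherwise equals a padding example. Repeat until the output errs on at most $2\epsilon n$ members of $G$. Return that output $\hat h$.

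---

The padding example is $z_{\min G}$. If $G$ is empty, it is a realizable example $z_0$ fixed in advance. The draws in Step 3 come from a realizable distribution, so each trial is accepted with probability at least $3/4$. The returned predictor is an output of $\mathbf A$ on a realizable input.

**Theorem 4.1** (General Reduction). *There are universal constants $C_0,C$ with the following property. Let $1\le d<\infty$, $0<\epsilon\le1/32$ and $0<\delta\le1/2$. Suppose that $\mathcal D$ has noise level $B$ at accuracy $\epsilon$, and that*

$$
n\ \ge\ C_0\Big(m+\frac{B\Lambda_0}{\epsilon}\Big),\qquad \Lambda_0=d\ell^4+\ln\frac1\delta,\qquad \ell=\ln\frac e{B\epsilon}. \tag{1}
$$

*Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat h\in\mathcal H$ with $\mathcal E(\hat h)\le C(\tau+\epsilon)$.*

*If Step 1 is omitted, the same holds with $m\ln(1/\epsilon)$ in place of $m$ in (1).*

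The algorithm is not given $B$, $\tau$ or $\delta$. For the rest of this section, assume (1) with $C_0$ sufficiently large. Constants hidden in $\lesssim$ do not depend on $C_0$. Put

$$
\sigma=\tau+\epsilon,\qquad \gamma_*=\epsilon/\ln(1/\epsilon),
$$

and fix $c^*\in\mathcal C$ with $\mathcal E(c^*)\le\sigma$. Note that $\epsilon\le\gamma_*\ln(1/\gamma_*)\le2\epsilon$. Since $\ln(e/\epsilon)=\ell+\ln B\le B\ell$, condition (1) gives

$$
\epsilon n\ge C_0\big(\ln(e/\epsilon)+\ln(1/\delta)\big),\qquad \ln(n+1)\lesssim\epsilon n. \tag{2}
$$

### 4.2. Simple Predictors

A random function has *complexity at most $\Lambda$* if it has a random description $v$ with the following two properties.

- The description names at most $\Lambda$ indices in $[n]$. The function is determined by $v$ and the examples at these indices.
- There is a distribution $\pi$ on a finite set of descriptions, not depending on $S$, such that $\Pr(v=v_0\mid S)\le e^\Lambda\pi(v_0)$ for every $v_0$.

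For any event $E(S,v)$, the second property gives

$$
\Pr[E(S,v)]\le e^\Lambda\sum_{v_0}\pi(v_0)\Pr[E(S,v_0)]. \tag{3}
$$

Fixed functions have complexity zero. Complexities add when we combine functions whose descriptions are independent given $S$.

**Lemma 4.2.** *Let $\xi$ take values in $[-1,1]$ and have complexity at most $\Lambda$. Fix $0<\lambda\le1/2$ and $t\ge0$. With probability at least $1-2e^{-t}$,*

$$
P_n\xi-P\xi\le\lambda\min\{P_n\xi^2,P\xi^2\}+\frac{2(\Lambda+t)}{\lambda n}.
$$

*In particular, if $\xi$ is $\{0,1\}$-valued, then $P_n\xi\le\frac32P\xi+4(\Lambda+t)/n$ with this probability.*

*Proof.* Fix a description and condition on the named examples. The other examples are i.i.d. and independent of $\xi$. For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$ and $e^u\le1+u+u^2$. Hence

$$
Pe^{\lambda\xi-\lambda^2\xi^2}\le e^{\lambda P\xi},\qquad Pe^{\lambda\xi}\le e^{\lambda P\xi+\lambda^2P\xi^2}.
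$$

Apply Markov's inequality to both. Except with probability $2e^{-\Lambda-t}$, the sum of $\xi(z_i)-P\xi$ over the unnamed examples is at most

$$
\lambda n\min\{P_n\xi^2,P\xi^2\}+(\Lambda+t)/\lambda .
$$

The named examples add at most $2\Lambda\le\Lambda/\lambda$. Now apply (3). ∎

**Lemma 4.3.** *Fix a menu $\nu$ of size $K\ge2$ and let $0<\gamma\le1/2$. Let $G'\subseteq[n]$ be a function of $S$ that indexes a realizable set of examples on the menu. There is a random predictor of complexity $\lesssim d\ln K\ln^2(1/\gamma)$ that always errs on at most $\gamma n$ members of $G'$.*

*Proof.* We first construct a weak predictor. For any points $x'_1,\dots,x'_s$, let $W$ be the set of label patterns of $\mathcal C$ on these points that lie in $\prod_j\nu(x'_j)$. The bound of Haussler & Long (1995), stated in Appendix B, gives $|W|\le(esK^2/d)^d$ for $s\ge d$. We can therefore choose $s\lesssim d\ln K$ so that $\log_2|W|\le s/4$ always.

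Given $s$ examples $(x'_j,y'_j)$ and a position $j$, define $u_j(x)$ as follows. Replace $x'_j$ by $x$ and form $W$. Among the patterns that begin with $y'_1,\dots,y'_{j-1}$, return the most common $j$th label. Use a fixed rule for ties and for the case of no pattern.

The predictor $u_j$ does not depend on the $j$th example. If the examples are realizable and on the menu, then $u_j(x'_j)\ne y'_j$ for at most $s/4$ positions, because each mistake at least halves the number of surviving patterns. So if the indices are drawn i.i.d. from a distribution $Q$ on $G'$, and $j$ is uniform, the expected $Q$-error of $u_j$ is at most $1/4$.

Next we boost. Let $\pi_0$ be uniform on the set $[n]^s\times[s]$ of descriptions of weak predictors. If $|G'|\le\gamma n$, every predictor meets the error requirement, and we take $\Pi=\pi_0$ below. Otherwise consider two compact convex sets:

- the distributions $Q$ on $G'$ with all atoms at most $4/(\gamma n)$;
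- the distributions on descriptions that are bounded by $(4/\gamma)^s\pi_0$.

For each $Q$ in the first set, the sampling rule above belongs to the second. By the minimax theorem, a single $\Pi$ in the second set has expected error at most $1/4$ under every such $Q$. Thus fewer than $\gamma n/4$ members of $G'$ are misclassified with $\Pi$-probability above $1/4$. Otherwise the uniform distribution on those members would be a counterexample.

Take the plurality vote of $T=\lceil8\ln(4/\gamma)\rceil$ independent draws from $\Pi$. By Hoeffding's inequality, each other member of $G'$ is misclassified with probability at most $\gamma/4$. The expected number of errors is at most $\gamma n/2$. Condition on having at most $\gamma n$ errors, which has probability at least $1/2$. The resulting description names at most $sT$ indices, and its law is bounded by $2(4/\gamma)^{sT}\pi_0^T$. ∎

### 4.3. The Cleaned Sample

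For a predictor $g$, define

$$
\operatorname{miss}(g)=\tfrac1n|\{i\in G:\chi_g(z_i)=0\}|,\qquad
\operatorname{extra}(g)=\tfrac1n|\{i\notin G:\chi_g(z_i)=1\}|.
$$

Then $P_n\chi_g-|G|/n=\operatorname{extra}(g)-\operatorname{miss}(g)$. The next lemma says that $G$ is nearly the set on which a simple, nearly optimal predictor is right.

**Lemma 4.4.** *Fix a menu $\nu$ of size $K\ge2$, where $\ln K\lesssim\ln^2(1/\epsilon)$. Let $G$ be a function of $S$ that indexes a realizable set. Let $E$ be the event that*

*(a) $|G|/n\ge P_n\chi_{c^*}-15\epsilon$, and*

*(b) at most $\gamma_*n$ members of $G$ are off the menu.*

*There is a random predictor $g$ of complexity $\lesssim\epsilon n/C_0$ such that on $E$, outside an event of probability $\lesssim\delta$,*

$$
\operatorname{miss}(g)\le2\gamma_*,\qquad \operatorname{extra}(g)+\mathcal E(g)\lesssim\sigma .
$$

*Proof.* Let $I=\lfloor\log_2B\rfloor$ and $\psi_i=(1+i)^4$, so that $\psi_{I+1}\lesssim B$. For $0\le i\le I$, put

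$$
\gamma_i=B\epsilon\,2^{-i-1},\qquad \nu_i(x)=\{y:\eta_y(x)\ge\gamma_i\}.
$$

We have $\epsilon/2\le\gamma_i\le1/2$, and $\nu_i$ has size $1/\gamma_i$. These menus are used only in the analysis.

Obtain $g_i$ from Lemma 4.3, applied with accuracy $\gamma_i$ to the part of $G$ on $\nu_i$. Obtain $g=g_{I+1}$ by applying it with accuracy $\gamma_*$ to the part of $G$ on $\nu$. Draw these predictors independently given $S$.

Since $\ln(1/\gamma_i)\le\ell(1+i)$ and $\ln(1/\epsilon)\le\ell(I+2)$, each $g_i$ has complexity $\lesssim\psi_i\Lambda_0$. In particular, $g$ has complexity $\lesssim B\Lambda_0\le\epsilon n/C_0$.

For each level $i$ we apply Lemma 4.2 a bounded number of times, with $t=\ln(1/\delta)+i$. The total failure probability is $\lesssim\delta$. For a function of complexity $\lesssim\psi_i\Lambda_0$, the last term of that lemma is $\lesssim\psi_i\epsilon/(\lambda B)$. We work on $E$ and assume that all these applications succeed.

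*Step 1: $G$ is large.* Apply Lemma 4.2 to $\chi_{f^*}-\chi_{c^*}$ with $\lambda=1/(2B)$. Definition 3.2 gives $P_n(\chi_{f^*}-\chi_{c^*})\lesssim\sigma$. By (a),

$$
P_n\chi_{f^*}-|G|/n\lesssim\sigma. \tag{4}
$$

*Step 2: every $g_i$ covers most of $G$.* By (b), $\operatorname{miss}(g)\le2\gamma_*$. For $i\le I$, let $\xi=\chi_g\mathbf 1[y\notin\nu_i(x)]$. Then $P\xi\le\gamma_i$, because $g$ predicts just one label at each point. Lemma 4.2 gives

$$
P_n\xi\lesssim\gamma_i+\psi_{I+1}\epsilon/B\lesssim\gamma_i.
$$

At most $(2\gamma_*+P_n\xi)n$ members of $G$ are off $\nu_i$. Therefore

$$
\operatorname{miss}(g_i)\lesssim B\epsilon\,2^{-i}\qquad(0\le i\le I+1). \tag{5}
$$

*Step 3: every $g_i$ is right on little else.* Apply Lemma 4.2 to $\chi_{g_i}-\chi_{f^*}$ with $\lambda=1/(2B)$. By Definition 3.2,

$$
P_n(\chi_{g_i}-\chi_{f^*})\le-\mathcal E(g_i)+\tfrac12(\mathcal E(g_i)+\epsilon)+O(\psi_i\epsilon)\lesssim\psi_i\epsilon .
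$$

The last inequality uses $\mathcal E(g_i)\ge0$. Together with (4) and (5), this gives

$$
\operatorname{miss}(g_i)+\operatorname{extra}(g_i)\lesssim\psi_i\sigma+B\epsilon\,2^{-i}\qquad(0\le i\le I+1). \tag{6}
$$

*Step 4: chaining.* For $0\le i\le I$, let $\xi_i=\chi_{g_{i+1}}-\chi_{g_i}$. By (6), $P_n\xi_i^2\lesssim\psi_i\sigma+B\epsilon2^{-i}$. Apply Lemma 4.2 with $\lambda_i=2^{i/2}/(2B)$, which is at most $2^{-i/2}/2$. We obtain $(P_n-P)\xi_i\lesssim\psi_i2^{-i/2}\sigma$. Summing over $i$ gives

$$
(P_n-P)(\chi_g-\chi_{g_0})\lesssim\sigma. \tag{7}
$$

It remains to link $g_0$ to $f^*$. By (6), $P_n|\chi_{g_0}-\chi_g|\lesssim B\sigma$. By Lemma 4.2 and Definition 3.2,

$$
P_n|\chi_g-\chi_{f^*}|\le\tfrac32B(\mathcal E(g)+\epsilon)+O(\epsilon).
$$

The sum of these two bounds controls $P_n(\chi_{g_0}-\chi_{f^*})^2$. Lemma 4.2 with $\lambda=1/(4B)$ now yields

$$
(P_n-P)(\chi_{g_0}-\chi_{f^*})\le\tfrac38\mathcal E(g)+O(\sigma).
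$$

Adding (7), we get $P_n(\chi_g-\chi_{f^*})+\frac58\mathcal E(g)\lesssim\sigma$. Finally, (4) and $\operatorname{miss}(g)\le2\gamma_*$ give $P_n(\chi_g-\chi_{f^*})\ge\operatorname{extra}(g)-O(\sigma)$. ∎

### 4.4. Resampling

**Lemma 4.5.** *Let $G$ be a function of $S$ that indexes a realizable set, and let $\hat h$ be produced from it by Step 3. Let $g$ have complexity $\Lambda\le\epsilon n$ and be independent of $\hat h$ given $S$. Fix $\theta\ge\epsilon$. For a universal constant $C_1$, the probability that*

$$
\operatorname{miss}(g)\le2\gamma_*,\qquad \operatorname{extra}(g)\le\theta,\qquad P\big(\chi_g(1-\chi_{\hat h})\big)>C_1\theta
$$

*all hold is at most $\delta$.*

*Proof.* For $H\subseteq[n]$, let $Q_H$ give mass $1/(2n)$ to each index in $H$. It gives the remaining mass to a symbol $\bot$, which stands for the padding example $z_{j_0}$. One trial of Step 3 uses $Q_G^m$. The law of the accepted trial is at most $4/3$ times the law of one trial.

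Suppose that the first two conditions hold. Put

$$
X=\{i\in G:\chi_g(z_i)=0\},\qquad H=X\cup\{i:\chi_g(z_i)=1\}.
$$

Then $|X|\le2\gamma_*n$, $G\subseteq H$ and $|H\setminus G|\le\theta n$. Since $Q_H(\bot)\ge1/2$, we have $Q_G\le(1+\theta)Q_H$ pointwise. Hence

$$
Q_G^m\le e^{\theta m}Q_H^m. \tag{8}
$$

Also, an accepted output is wrong on at most $(2\epsilon+\theta)n\le3\theta n$ of the sample examples on which $g$ is right.

Now fix a description of $g$, a set $X$, and $j_0\in\{0,\dots,n\}$, all independently of $S$. Define $H$ from $X$ and $g$ as above. We can simulate $Q_H^m$ by drawing $m$ uniform indices from $[2n]$ and replacing those outside $H$ by $\bot$. Fix these indices and the coins of $\mathbf A$, and let $h$ be the output.

Whether an index $i$ belongs to $H$ depends only on $X$, $g$ and $z_i$. So $g$ and $h$ depend on at most $\Lambda+m+1\le n/2$ examples, at fixed positions. The other examples are independent of both.

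Let $u=C_1\theta$ with $C_1\ge12$. If $P(\chi_g(1-\chi_h))>u$, the expected number of those other examples on which $g$ is right and $h$ is wrong exceeds $un/2$. By a Chernoff bound, this number is at most $3\theta n\le un/4$ with probability at most $e^{-un/16}$.

The number of possible sets $X$ is at most $\exp(2\gamma_*n\ln(e/(2\gamma_*)))=e^{O(\epsilon n)}$. Take a union bound over $X$ and $j_0$, and use (3) and (8). The probability in the lemma is at most

$$
\tfrac43(n+1)\exp\big(\Lambda+\theta m+O(\epsilon n)-C_1\theta n/16\big).
$$

By (2) and $m\le n$, this is at most $\delta$ for a large universal $C_1$. ∎

### 4.5. Completing the Proof

Two lemmas supply the menu, with and without the filter. They are proved in Appendix A.

**Lemma 4.6** (Learned Menu). *From $U,V,\mathcal C$ and $\mathbf A$ one can construct a menu $\nu$ of size $K$, with $\ln K\lesssim\ln^2(1/\epsilon)$, such that with probability at least $1-2\delta$,*

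$$
P\big(\chi_{c^*}\mathbf 1[y\notin\nu(x)]\big)\le9\epsilon .
$$

**Lemma 4.7** (Rare Labels). *Suppose also that $n\ge C_0m\ln(1/\epsilon)$. With probability at least $1-\delta$, every realizable subset of $S$ contains at most $\gamma_*n$ examples with $\eta_y(x)<\gamma_*^2$.*

*Proof of Theorem 4.1.* With the filter, condition on the menu of Lemma 4.6. Condition (b) of Lemma 4.4 is then automatic. The examples on the menu that $c^*$ classifies correctly form a realizable set. Lemma 4.2, applied to $\chi_{c^*}\mathbf 1[y\notin\nu(x)]$, therefore gives (a), except with probability $O(\delta)$.

Without the filter, use $\nu(x)=\{y:\eta_y(x)\ge\gamma_*^2\}$ in the analysis. Condition (a) follows from the maximality of $G$, and (b) follows from Lemma 4.7.

In either case, take $g$ from Lemma 4.4. Apply Lemma 4.5 with $\theta$ equal to a sufficiently large universal multiple of $\sigma$. Except with probability $O(\delta)$,

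$$
\mathcal E(\hat h)\le\mathcal E(g)+P\big(\chi_g(1-\chi_{\hat h})\big)\lesssim\sigma .
$$

Rescaling $\delta$ by a constant completes the proof. ∎

## 5. Noise Models

Let $\operatorname{gap}(x)=\eta_{f^*(x)}(x)-\max_{y\ne f^*(x)}\eta_y(x)$.

**Definition 5.1** (Noise Models). A distribution is *well specified* if some member of $\mathcal C$ is a Bayes classifier. Such a distribution has

- *Massart noise* with margin $\Delta\in(0,1]$ if $\operatorname{gap}(X)\ge\Delta$ almost surely;
- *Tsybakov noise* with parameters $a\ge1$ and $\alpha\in(0,1)$ if $\Pr(\operatorname{gap}(X)\le t)\le a^{1/(1-\alpha)}t^{\alpha/(1-\alpha)}$ for all $t>0$.

The last two are the models of Hanneke, Meng and Shaeiri, with $a$ rescaled by a factor between $1/2$ and $2$. For each model, $\mathcal M(\epsilon,\delta)$ is the least sample size at which some learner with outputs in $\mathcal H$ achieves $\mathcal E\le\epsilon$, with probability at least $1-\delta$, on every distribution in the model.

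*Proof of the upper bound in Theorem 1.1.* In all three models $\tau=0$. For every $t>0$,

$$
\rho(h)\le\Pr(h(X)\ne f^*(X))\le\Pr(\operatorname{gap}(X)<t)+\mathcal E(h)/t .
$$

Let $\epsilon'=\epsilon/C$, where $C\ge32$ is at least the constant in Theorem 4.1. We obtain a noise level $B'$ at accuracy $\epsilon'$ as follows.

- Without a margin condition, take $B'=1/\epsilon'$.
- Under Massart noise, $t=\Delta$ gives $B'=1/\Delta$.
- Under Tsybakov noise, $t=(\epsilon')^{1-\alpha}/a$ gives $B'=a(\epsilon')^{\alpha-1}$.

In each case $1\le B'\le1/\epsilon'$, $B'/\epsilon'\le C^2B/\epsilon$ and $B'\epsilon'\ge B\epsilon/C$. Apply Theorem 4.1 to an $(m(\epsilon'),\epsilon')$-learner. ∎

The result also applies when $\mathcal H$ is unrestricted. With Pabbaraju's realizable bound, it shows that

$$
O\Big(\frac{d_{\rm DS}}{\epsilon}+\frac{d+\ln(1/\delta)}{\epsilon^2}\Big)
$$

examples suffice for well specified multiclass learning, with no logarithmic factors.

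## 6. Lower Bound

We use a standard testing argument, included for completeness.

**Lemma 6.1.** *Let $s\in\{0,1\}^k$, $0<p\le1$ and $0<\Delta\le1/2$. An observation is blank with probability $1-p$. Otherwise it consists of a uniform index $i$ and a bit that equals $s_i$ with probability $(1+\Delta)/2$. Consider any estimator based on $n$ observations.*

*If $n\le k/(8p\Delta^2)$, then for some $s$ the estimator gets more than $k/8$ coordinates wrong with probability at least $1/7$. If $k=1$, then for some $s$ it errs with probability at least $\frac14e^{-4np\Delta^2}$.*

*Proof.* The divergence between the sample laws of two neighboring vectors is

$$
\frac{np}k\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{4np\Delta^2}k .
$$

In the first case, Pinsker's inequality bounds their total variation distance by $1/2$. For uniform $s$, the expected fraction of wrong coordinates is then at least $1/4$. This fraction lies in $[0,1]$, so it exceeds $1/8$ with probability at least $1/7$. The second claim is the Bretagnolle–Huber inequality. ∎

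*Proof of the lower bound in Theorem 1.1.* Each model contains all realizable distributions, so $\mathcal M(\epsilon,\delta)\ge m(\epsilon)$.

For the other term, take a Natarajan shattered set of size $d$. Give one point mass $1-p$ and a fixed label from its pair. Spread mass $p$ uniformly over $k$ of the other points, where $k=d-1$ or $k=1$. At the $i$th of these points, draw the label from its pair, with probability $(1+\Delta)/2$ on the label indexed by $s_i$.

Every such distribution is well specified. A predictor that differs from the Bayes classifier at $r$ of the $k$ points has excess risk at least $p\Delta r/k$. Choose $p\Delta=8\epsilon$. The two parts of Lemma 6.1 give

$$
\mathcal M(\epsilon,\delta)\gtrsim\frac{d+\ln(1/\delta)}{\Delta\epsilon}.
$$

Without a margin condition, take $\Delta=8\epsilon$. For Massart noise, use the given $\Delta$. For Tsybakov noise, take $\Delta=(8\epsilon)^{1-\alpha}/a$ and $p=a(8\epsilon)^\alpha$. Then $p=a^{1/(1-\alpha)}\Delta^{\alpha/(1-\alpha)}$, so Definition 5.1 is satisfied. In every case $p\le1$, $\Delta\le1/2$ and $1/\Delta\ge B/8$. ∎

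The next result shows that the Bayes assumption cannot be dropped. The class is a variant of those of Daniely et al. (2011) and Daniely & Shalev-Shwartz (2014).

**Theorem 6.2** (No Additive Law in the Agnostic Setting). *For every $k\ge1$ there is a class $\mathcal C=\mathcal H$ with $d=1$ and $m(\epsilon)\lesssim k/\epsilon$ that has the following property. Let $8\epsilon\le\tau_0\le1/2$. Suppose that a proper learner achieves risk at most $\inf_{c\in\mathcal C}L(c)+\epsilon$, with probability at least $7/8$, on every distribution with deterministic labels and $\tau\le\tau_0$. Then it needs more than $k\tau_0/(256\epsilon^2)$ examples.*

*Proof.* Let $\mathcal X=\{0\}\cup([k]\times\{0,1\})$ and $\mathcal Y=\{*\}\cup\{0,1\}^k$. For $s\in\{0,1\}^k$, let $c_s$ predict $*$ at $0$ and at the points $(i,s_i)$, and let it predict the label $s$ elsewhere.

To shatter two points, each label in each pair must be used by two concepts. Only $*$ is shared, so $d=1$. There are $2^k$ concepts, so $m(\epsilon)\lesssim k/\epsilon$.

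Let the observed label always be $*$. Put $p=2\tau_0$ and $\Delta=4\epsilon/\tau_0$. Give $(i,s_i)$ mass $p(1+\Delta)/(2k)$, give $(i,1-s_i)$ mass $p(1-\Delta)/(2k)$, and put the remaining mass on $0$.

The approximation error is $p(1-\Delta)/2\le\tau_0$. If $s'$ differs from $s$ in $r$ coordinates, then $L(c_{s'})-L(c_s)=8\epsilon r/k$. Apply Lemma 6.1. ∎

For $k=\lceil1/\epsilon\rceil$ and constant confidence, this class needs $\Omega(\epsilon^{-3})$ examples for agnostic proper learning. By Theorem 4.1, it needs only $O(\epsilon^{-2})$ when the distribution is well specified. The example also shows that the factor multiplying $\tau$ in Theorem 4.1 cannot be replaced by $1$.

## 7. Conclusion

When a Bayes classifier belongs to the concept class, the cost of a prescribed representation and the cost of label noise add. One representation preserving reduction attains this sum for every multiclass instance.

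A polylogarithmic gap remains on the Natarajan term under Massart and Tsybakov noise. It cannot be removed entirely, since some binary classes require a logarithmic factor under Massart noise (Massart & Nédélec, 2006). We do not know whether the fourth power in Theorem 1.1 can be reduced to the first.

## A. The Menus

Both proofs use a weak learner obtained from $\mathbf A$.

**Lemma A.1.** *Let $k=1+\lceil64\epsilon m\rceil$. There is a learner $\mathbf W$ that, given $k$ i.i.d. examples from a finitely supported realizable distribution $Q$, has $Q$-error at most $1/16$ with probability at least $1/2$.*

*Proof.* Let $z$ be the first example. Fill each of the $m$ input positions of $\mathbf A$ with the next unused example with probability $16\epsilon$, and with $z$ otherwise. If the examples run out, use $z$. By Markov's inequality, they run out with probability at most $1/4$.

With an unlimited supply, the input would be i.i.d., given $z$, from the realizable distribution $16\epsilon Q+(1-16\epsilon)\delta_z$. Error at most $\epsilon$ on this distribution implies error at most $1/16$ on $Q$. ∎

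*Proof of Lemma 4.6.* Let $D=\lfloor\epsilon n/16\rfloor$ and $J=\lceil\log_2(1/\epsilon)\rceil$. By (1) and (2), $D\ge2k$.

*A family of predictors.* For each realizable subsequence $T$ of $U$ of length $D$, run $\mathbf W$ on $k$ uniform draws from $T$. Repeat until the output errs on at most $D/16$ members of $T$, and call this output $h_T$. Use independent coins for different subsequences. Let $F$ be the resulting family. It has at most $\binom nD\le\exp(\epsilon n\ln(1/\epsilon))$ members.

Suppose that $T$ is i.i.d. from a realizable distribution. One trial reads at most $D/2$ of its members. By a Chernoff bound on the others, the probability that a trial is accepted and has true error above $1/2$ is at most $e^{-D/16}$. For every $T$, a trial is accepted with probability at least $1/2$. Thus $h_T$ has true error above $1/2$ with probability at most $2e^{-D/16}$.

*A small cover.* We claim that, with probability at least $1 - \delta$, there are at most $J$ members of $F$ such that the examples on which $c^*$ is right and all of them are wrong have mass at most $\epsilon$.

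Take disjoint blocks of $U$ of lengths $4D2^j$, for $j=1,\dots,J$. Their total length is at most $n$. Start with the residual set $R=\{\chi_{c^*}=1\}$. We maintain that $R$ has mass at most $2^{-j}$ after stage $j$.

If this already holds at the start of stage $j$, do nothing. Otherwise block $j$ contains at least $D$ examples from $R$, except with probability $e^{-D}$. The first $D$ of them form an i.i.d. sample $T$ from $\mathcal D$ conditioned on $R$. Remove from $R$ the examples on which $h_T$ is right. Except with probability $2e^{-D/16}$, this at least halves the mass of $R$.

By (2), the total failure probability $3Je^{-D/16}$ is at most $\delta$. This proves the claim. Let $R'$ be the set of examples on which at least one of the selected predictors is right.

*The menu.* If $F$ is empty, use the empty menu. Otherwise let $\beta=(e/\epsilon)^J$, give each member of $F$ weight $1$, and process the examples $(x_r,y_r)$ of $V$ in order.

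At round $r$, let $\mu_r(x)$ contain the labels predicted at $x$ by at least an $\epsilon/\beta$ fraction of the current weight. If $y_r\notin\mu_r(x_r)$, multiply by $\beta$ the weights of the predictors that are right on this example. Finally, let $\nu(x)$ contain the labels that belong to at least half of the sets $\mu_r(x)$. This menu has size $K=2\beta/\epsilon$, and $\ln K\lesssim\ln^2(1/\epsilon)$.

The total weight grows by a factor of at most $1+\epsilon$ per round. If a predictor's weight is multiplied $M$ times, then

$$
\beta^M\le|F|e^{\epsilon n}\le\exp\big(\epsilon n\ln(e/\epsilon)\big),
$$

so $M\le\epsilon n/J$.

Let $\zeta_r$ indicate that the $r$th example lies in $R'$ and is off $\mu_r$. It follows that $\sum_r\zeta_r\le\epsilon n$. Let $p_r$ be the conditional mean of $\zeta_r$ given $U$, the coins used to build $F$, and the earlier rounds. Since $1-(1-e^{-1})p_r\le e^{-p_r/2}$, the process $\exp\big(\sum_r(p_r/2-\zeta_r)\big)$ is a supermartingale. With probability at least $1-\delta$,

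$$
\sum_rp_r\le2\big(\epsilon n+\ln(1/\delta)\big)\le4\epsilon n .
$$

An example off $\nu$ is off more than half of the menus $\mu_r$. So the part of $R'$ that is off $\nu$ has mass at most $8\epsilon$. The residual set adds at most $\epsilon$. ∎

*Proof of Lemma 4.7.* Write $\gamma=\gamma_*$, which is at most $1/16$. Call an example *rare* if $\eta_y(x)<\gamma^2$. The sample size assumption and (2) give $k\le\gamma n/16$.

Suppose that $S$ contains a realizable set $Z$ of more than $\gamma n$ rare examples. Run $\mathbf W$ on $k$ uniform draws from $Z$. With probability at least $1/2$, the output is right on at least $15\gamma n/16$ members of $Z$. It is then right on at least $s=\lceil7\gamma n/8\rceil$ rare examples that were not drawn. The law of the drawn indices is at most $\gamma^{-k}$ times the uniform law on $[n]^k$.

Now fix the indices and the coins of $\mathbf W$ independently of $S$. Each example that was not drawn is both rare and correctly predicted with probability at most $\gamma^2$. The probability that this happens at least $s$ times is at most

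$$
\binom ns\gamma^{2s}\le(4\gamma)^s\le\gamma^{s/2}.
$$

Hence $Z$ exists with probability at most

$$
2\gamma^{s/2-k}\le2\gamma^{3\gamma n/8}\le2e^{-3\epsilon n/8}\le\delta .\qquad∎
$$

## B. Standard Inequalities

**Theorem B.1** (Haussler & Long, 1995). *For an integer $K\ge2$, a set $W\subseteq[K]^s$ of Natarajan dimension at most $d$ satisfies*

$$
|W|\le\sum_{i=0}^d\binom si\binom K2^i .
$$

*For $s\ge d\ge1$, this is at most $(esK^2/d)^d$.*

**Theorem B.2** (Chernoff and Hoeffding). *Let $N$ be a sum of $n$ independent $\{0,1\}$-valued variables, with mean $\mu$. For $0\le b\le1$ and $t\ge0$,*

$$
\Pr\big(N\le(1-b)\mu\big)\le e^{-b^2\mu/2},\qquad \Pr(N\ge\mu+tn)\le e^{-2t^2n}.
$$

**Theorem B.3** (Pinsker and Bretagnolle–Huber). *For probability measures $Q,Q'$ and every event $E$,*

$$
|Q(E)-Q'(E)|\le\sqrt{\mathrm{KL}(Q\|Q')/2},\qquad Q(E)+Q'(E^c)\ge\tfrac12e^{-\mathrm{KL}(Q\|Q')}.
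$$
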